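\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{rema}[theo]{Remark}
\newtheorem{assu}{Assumption}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Ps}{\mathbf{P}^\star}
\newcommand{\Es}{\mathbf{E}^\star}
\newcommand{\ts}{{\theta^\star}}
\newcommand{\mle}{\widehat\theta_t}
\newcommand{\pen}{\check\theta_t}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^\intercal}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator*{\argmax}{Argmax}

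\begin{document}

\title{Inefficiency of the maximum likelihood estimator, and an efficient correction, for a random walk in a random environment observed up to a fixed time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe the first $t$ steps of a one-dimensional transient random walk in a parametric i.i.d.\ environment, and ask how likely the maximum likelihood estimator is to miss the parameter by a small fixed amount. Let $\kappa(\theta)$ be the Kesten--Kozlov--Spitzer exponent. When its gradient does not vanish, we prove that this probability is equivalent to a constant times $t^{-\kappa}\log t$, and that the wrong values lie along a deterministic curve. This is not optimal. Adding $\kappa(\theta)\log t$ to the log-likelihood divides the error probability by a power of $t$, and leaves the Gaussian limit of the ballistic case unchanged. The corrected estimator attains a Bahadur-type bound, which is governed by a new and explicit information matrix.
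\end{abstract}

\section{Introduction}

The one-dimensional random walk in a random environment (RWRE) goes back to models of Chernov~\cite{Chernov} and Temkin~\cite{Temkin}. Solomon~\cite{Sol} determined when it is transient and when it has a positive speed, and Kesten, Kozlov and Spitzer~\cite{KKS} showed that its fluctuations are governed by a single exponent $\kappa$. This exponent measures the frequency of \emph{traps}: a stretch of environment that holds the walk for a time $t$ occurs at a given place with probability of order $t^{-\kappa}$. The resulting polynomial slowdown probabilities were studied in~\cite{DPZ,FGP} and, with exact constants, in~\cite{BD}. We refer to~\cite{Zeitouni} for a survey.

Our concern is the estimation of the law of the environment from one trajectory, a problem raised by Adelman and Enriquez~\cite{AE}. For a ballistic walk observed until the hitting time $T_n$ of a distant site, Comets et al.~\cite{CFLLM} proved that the maximum likelihood estimator (MLE) is consistent. Falconnet, Loukianova and Matias~\cite{FLM} proved that it is asymptotically normal, with covariance the inverse of the Fisher information $\Sigma$, and hence efficient in the sense of Cram\'er and Rao. These results were extended to sub-ballistic walks~\cite{FGL} and to Markov environments~\cite{ALM}. Nonparametric estimators, with deviation or risk bounds at time $T_n$, were given in~\cite{DL,HLM}. For recurrent walks with finitely supported environment, the likelihood at a fixed time was analysed in~\cite{CFLL}.

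It is remarked in~\cite{FLM} that the fluctuations of the MLE are insensitive to $\kappa$, unlike those of the walk. However, an observer who stops at $T_n$ has agreed to wait out every trap. We ask what happens to an observer who is given $t$ steps. How likely is the MLE to be wrong, what does it return when it is wrong, and is it still efficient? To our knowledge these questions have not been considered.

For regular i.i.d.\ models, Bahadur~\cite{Bahadur60,Bahadur67} proved that the MLE is also efficient for large deviations. The exponent of its probability of missing the parameter by $\eps$ is optimal as $\eps\to0$, and is again given by the Fisher information. (For fixed $\eps$ this may fail~\cite{KK}; a minimax theory is developed in~\cite{PS}.) We show that for RWRE the two notions of efficiency disagree even as $\eps\to0$. A walk that falls into a trap early sees a biased sample of about $\log t$ sites, and we compute exactly the errors that this causes. We then show that the bias can be removed, without deciding whether the walk is trapped, by adding $\kappa(\theta)\log t$ to the log-likelihood. This gains a power of $t$, and the gain is optimal as $\eps\to0$.

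Section~\ref{sec:material} introduces the model and states the results, and Section~\ref{sec:ex} applies them to two of the examples of~\cite{FLM}. Section~\ref{sec:lik} contains the two main tools: a law of large numbers for the likelihood of a trapped walk (Section~\ref{sec:lln}) and a bound on the Hellinger integrals of the path (Section~\ref{sec:hell}). The theorems are deduced in Section~\ref{sec:proofs}.

\section{Material and results}\label{sec:material}

\subsection{A transient random walk and its traps}

Let $\Theta\subset\R^d$ be compact and convex, and let $O$ be an open set containing $\Theta$. For $\theta\in O$, let $\nu_\theta$ be a probability measure on $(0,1)$ with a positive density $f_\theta$ with respect to a fixed measure $\mu$. We write $\nu_\theta(g)=\int g\,d\nu_\theta$.

The environment $\omega=(\omega_x)_{x\in\Z}$ is i.i.d.\ with law $\nu_\theta$. Under the quenched law $P_\omega$, the walk starts at $X_0=0$ and steps from $x$ to $x+1$ with probability $\omega_x$, and to $x-1$ otherwise. The annealed law is $\PP^\theta$. The true parameter $\ts$ is an arbitrary interior point of $\Theta$, and $\Ps=\PP^{\ts}$. We denote by $T_x$ the hitting time of $x$, and set
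\[
M_t=\max_{s\le t}X_s,\qquad N_t=\#\{X_0,\dots,X_t\}.
\]
Let $\rho(a)=(1-a)/a$ and $\rho_x=\rho(\omega_x)$. The potential $V$ is defined by $V(0)=0$ and $V(x)-V(x-1)=\log\rho_x$.

\begin{assu}[Traps]\label{as:traps}
There is $u_0>0$ such that, for every $\theta\in O$, some $\kappa(\theta)>0$ satisfies
\[
\nu_\theta(\rho^{\kappa(\theta)})=1,\qquad \nu_\theta\big(\rho^{-u_0}+\rho^{\kappa(\theta)+u_0}\big)<\infty .
\]
The law of $\log\rho$ under $\nu_\theta$ is non-arithmetic.
\end{assu}

Introduce the tilted probability measure and the constants
\[
\tilde\nu_\theta=\rho^{\kappa(\theta)}\nu_\theta,\qquad
\lambda_\theta=-\nu_\theta(\log\rho),\qquad
\tilde\lambda_\theta=\tilde\nu_\theta(\log\rho),\qquad
w_\theta=\frac1{\lambda_\theta}+\frac1{\tilde\lambda_\theta}.
\]
The constants are positive because $u\mapsto\nu_\theta(\rho^u)$ is strictly convex. We omit the parameter when it equals $\ts$, and write $\nu,\tilde\nu,\kappa,\lambda,\tilde\lambda,w$. The walk is transient to the right. It is ballistic exactly when $\kappa>1$, with speed $v=(1-\nu(\rho))/(1+\nu(\rho))$, see~\cite{Sol}.

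The usual picture of a trap is a valley of $V$ of depth $\log t$. It consists of about $\lambda^{-1}\log t$ sites with law $\nu$, followed by about $\tilde\lambda^{-1}\log t$ sites with law $\tilde\nu$. Its width is thus $w\log t$.

\subsection{Two estimators}

Let $R_x(t)$ and $L_x(t)$ count the right and left steps from $x$ among the first $t$ steps. The annealed log-likelihood of $(X_0,\dots,X_t)$ is
\[
\ell_t(\theta)=\sum_{x\in\Z}\psi_\theta\big(R_x(t),L_x(t)\big),\qquad
\psi_\theta(i,j)=\log\int a^i(1-a)^j\,d\nu_\theta(a).
\]

\begin{defi}
The MLE $\mle$ and the corrected estimator $\pen$ are measurable choices
\[
\mle\in\argmax_{\theta\in\Theta}\ \ell_t(\theta),\qquad
\pen\in\argmax_{\theta\in\Theta}\ \big\{\ell_t(\theta)+\kappa(\theta)\log t\big\}.
\]
\end{defi}

The correction divides the likelihood by the probability $t^{-\kappa(\theta)}$ of a trap. It resembles the classical correction for ascertainment~\cite{Fisher}, although here no selection of the data has taken place.

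\subsection{The underlying branching process}

Let $Z_0=0$. In each generation $l\ge0$, an immigrant joins the $Z_l$ individuals present. Given $\omega$, these $Z_l+1$ individuals have independent geometric numbers of children with mean $\rho_{l+1}$, and $Z_{l+1}$ is the total number of children. Let $Y_l$ be the number of descendants of the immigrant of generation $l$, and let $\sigma=\min\{l\ge1:Z_l=0\}$. We use two facts from~\cite{KKS}.
\begin{itemize}
\item[(B1)] Under the annealed law, $(L_n(T_n),\dots,L_0(T_n))$ is distributed as $(Z_0,\dots,Z_n)$, and $T_n$ is distributed as $n+2\sum_{l<n}Y_l$.
\item[(B2)] There are $c,C>0$ such that $\Ps(\sigma>l)\le Ce^{-cl}$ for all $l$.
\end{itemize}
Thus $Z$ is a positive recurrent Markov chain. Its kernel is $\binom{x+y}{x}e^{\phi_\theta(x,y)}$, where $\phi_\theta(x,y)=\psi_\theta(x+1,y)$. We denote by $\pi$ the stationary law of $(Z_l,Z_{l+1})$ under $\Ps$.

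\subsection{Assumptions and information quantities}

Dots denote derivatives in $\theta$, and $|\cdot|$ is the Euclidean norm.

\begin{assu}[Smoothness]\label{as:smooth}
The maps $\theta\mapsto\log f_\theta(a)$ and $\theta\mapsto\psi_\theta(i,j)$ are $C^3$ on $O$. For some constant $C$, their derivatives of orders $1$ to $3$ are bounded respectively by
\[
C\big(1+|\log\rho(a)|\big)\qquad\text{and}\qquad C\Big(1+\Big|\log\frac{j+1}{i+1}\Big|\Big).
\]
\end{assu}

Let $I_\theta$ and $\tilde I_\theta$ be the ordinary Fisher information matrices of the families $(\nu_\theta)$ and $(\tilde\nu_\theta)$. Their scores are $\partial_\theta\log f_\theta$ and $\partial_\theta\log f_\theta+\dot\kappa(\theta)\log\rho$.

\begin{assu}[Identifiability]\label{as:id}
The map $\theta\mapsto\nu_\theta$ is injective, and each $I_\theta$ is nonsingular.
\end{assu}

These three assumptions are in force throughout. The Kullback--Leibler rate of~\cite{CFLLM} and the Fisher information of~\cite{FLM} are
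\[
K(\theta)=\pi(\phi_\ts-\phi_\theta),\qquad \Sigma=\pi\big(\dot\phi_\ts\dot\phi_\ts\tr\big).
\]
They describe a typical stretch of the trajectory. With $\KL$ denoting relative entropy, their counterparts for a trap are
\begin{equation}\label{eq:DJ}
D(\theta|\theta')=\frac{\KL(\nu_\theta|\nu_{\theta'})}{\lambda_\theta}+\frac{\KL(\tilde\nu_\theta|\tilde\nu_{\theta'})}{\tilde\lambda_\theta},
\qquad J=\frac{I}{\lambda}+\frac{\tilde I}{\tilde\lambda}.
\end{equation}
Finally, the log-likelihood ratio carried by a trap, per unit of $\log t$, will be
\begin{equation}\label{eq:m}
m(\theta)=\Big(\frac{\nu}{\lambda}+\frac{\tilde\nu}{\tilde\lambda}\Big)\Big(\log\frac{f_\theta}{f_\ts}\Big)=\kappa-\kappa(\theta)-D(\ts|\theta).
\end{equation}
The second equality follows from $\KL(\tilde\nu|\tilde\nu_\theta)=\tilde\nu(\log (f_\ts/f_\theta))+(\kappa-\kappa(\theta))\tilde\lambda$.

\subsection{Results}

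For $r\ge0$, let $\cM(r)=\argmax_\Theta\,(m-rK)$. Let $\mathfrak m$ be the measure $w\delta_0+dr$ on $[0,\infty)$. Interiors and closures of subsets of $\Theta$ are taken relative to $\Theta$ in the next statement.

\begin{theo}[Errors of the MLE]\label{th:mle}
Let $C_\star\in(0,\infty)$ be the constant of Proposition~\ref{pr:slow}.
\begin{itemize}
\item[i)] For every Borel set $A\subset\Theta$ with $\ts\notin\overline A$, all limit points of $\frac{t^\kappa}{\log t}\Ps(\mle\in A)$ lie between the finite numbers
\[
C_\star\,\mathfrak m\{r:\cM(r)\subset A^\circ\}\qquad\text{and}\qquad C_\star\,\mathfrak m\{r:\cM(r)\cap\overline A\neq\emptyset\}.
\]
\item[ii)] For large $r$, the set $\cM(r)$ is a single point $\vartheta(r)=\ts-r^{-1}\Sigma^{-1}\dot\kappa(\ts)+O(r^{-2})$. If $\dot\kappa(\ts)\ne0$, then for every small enough $\eps>0$,
\[
\lim_{t\to\infty}\frac{t^\kappa}{\log t}\,\Ps\big(|\mle-\ts|>\eps\big)=C_\star(w+r_\eps),
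\]
where $|\vartheta(r_\eps)-\ts|=\eps$. Moreover $\eps\, r_\eps\to|\Sigma^{-1}\dot\kappa(\ts)|$ as $\eps\to0$.
\end{itemize}
\end{theo}

So the errors leave $\ts$ along a curve, in the direction of steepest descent of $\kappa$ for the Fisher metric.

To compare estimators, fix any nonzero seminorm $\|\cdot\|$ on $\R^d$, for instance the Euclidean norm or the absolute value of one coordinate. Put
\[
\cJ=\min\{h\tr Jh:\|h\|=1\},
\]
which is positive. For a sequence of estimators $\bar\theta_t$ based on $(X_0,\dots,X_t)$, define the \emph{gain} $b_t(\bar\theta,\theta,\eps)$ by
\[
\PP^\theta\big(\|\bar\theta_t-\theta\|>\eps\big)=t^{-\kappa(\theta)-b_t(\bar\theta,\theta,\eps)}.
\]
Under the conditions of Theorem~\ref{th:mle}~ii), the gain of the MLE for the Euclidean norm tends to zero.

\begin{theo}[The corrected estimator]\label{th:pen}
\leavevmode
\begin{itemize}
\item[i)] For every $\eps>0$, we have $\liminf_{t\to\infty}b_t(\check\theta,\ts,\eps)>0$.
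\item[ii)] As $\eps\to0$, both $\liminf_{t}b_t(\check\theta,\ts,\eps)$ and $\limsup_{t}b_t(\check\theta,\ts,\eps)$ are equivalent to $\cJ\eps^2/2$.
\item[iii)] If $\kappa>1$, then $\sqrt t(\pen-\mle)\to0$ in $\Ps$-probability, and $\sqrt t(\pen-\ts)$ converges in distribution to $\mathcal N(0,(v\Sigma)^{-1})$.
\end{itemize}
\end{theo}

\begin{theo}[Optimality]\label{th:opt}
Let $\bar\theta_t$ be any sequence of estimators.
\begin{itemize}
\item[i)] Suppose that $\PP^\theta(\|\bar\theta_t-\theta\|>\eps)=o(t^{-\kappa(\theta)}\log t)$ for every interior point $\theta$ of $\Theta$ and every $\eps>0$. Then
\[
\limsup_{t\to\infty}b_t(\bar\theta,\ts,\eps)\le\inf\big\{D(\theta|\ts):\ \theta\text{ interior},\ \|\theta-\ts\|>\eps\big\},
\]
and the right-hand side is at most $(1+o(1))\cJ\eps^2/2$ as $\eps\to0$.
\item[ii)] With no condition on $\bar\theta_t$, if $\ts\pm h\in\Theta$ and $\|h\|>\eps$, then
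\[
\limsup_{t\to\infty}\ \min_\pm\ b_t(\bar\theta,\ts\pm h,\eps)\le\max_\pm D(\ts|\ts\pm h)=\tfrac12h\tr Jh+o(|h|^2).
\]
\end{itemize}
\end{theo}

The model therefore has two information matrices: $\Sigma$ for typical errors and $J$ for large ones. The corrected estimator is efficient for both. The MLE is efficient only for the first, as soon as $\dot\kappa(\ts)\neq0$.

\begin{rema}
The phenomenon is specific to a fixed observation time. At time $T_n$, Lemma~\ref{le:basic}~i), ii) and a finite covering of $\Theta$ show that the estimator of~\cite{CFLLM,FLM} misses $\ts$ by $\eps$ with probability exponentially small in $n$. At time $t$, when $\dot\kappa(\ts)\neq0$, Theorem~\ref{th:mle} shows that $\Es|\sqrt t(\mle-\ts)|^p\to\infty$ for every $p\ge2\kappa$.
\end{rema}

\section{Examples}\label{sec:ex}

We treat two of the three examples of~\cite{FLM}. The remaining one has unknown support points, so its laws $\nu_\theta$ are not equivalent and our assumptions do not cover it.

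\subsection{Environment with two known support points}

\begin{exam}
Let $\nu_p=p\delta_{a_1}+(1-p)\delta_{a_2}$, where $a_1<1/2<a_2$ and $\log\rho(a_1)/\log\rho(a_2)$ is irrational. Let $p_c$ be the value of $p$ for which the walk is recurrent, and let $\Theta=[p_-,p_+]\subset(0,p_c)$.
\end{exam}

\begin{prop}
The assumptions hold in this example. For $p^\star<p<p_+$,
\[
\lim_{t\to\infty}\frac{t^\kappa}{\log t}\,\Ps(\widehat p_t>p)=C_\star w\Big(1+\frac{p_c-p}{p(1-p)\dot K(p)}\Big),
\]
whereas $\Ps(\widehat p_t<p)=o(t^{-\kappa}\log t)$ for $p<p^\star$.
\end{prop}

\begin{proof}
Take $O$ with closure in $(0,p_c)$. All the derivatives in Assumption~\ref{as:smooth} are bounded, and the other assumptions are clear. The measure $\nu/\lambda+\tilde\nu/\tilde\lambda$ has mass $w$ and integrates $\log\rho$ to zero, so it equals $w\nu_{p_c}$. Hence $m$ is strictly concave and $\dot m(p)=w(p_c-p)/(p(1-p))>0$ on $\Theta$. The function $K$ is convex, with its only minimum at $p^\star$. So $\cM(r)$ is a single point of $(p^\star,p_+]$ for every $r$. For $p^\star<p<p_+$, this point exceeds $p$ exactly when $\dot m(p)>r\dot K(p)$, and it equals $p$ for one value of $r$. Apply Theorem~\ref{th:mle}~i).
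\end{proof}

Thus every trap looks like a recurrent environment to the MLE, and the large errors are one-sided. The values $(a_1,a_2,p^\star)=(0.4,0.7,0.3)$ simulated in~\cite{FLM} give $\kappa\approx2.8$ and $p_c\approx0.68$.

\subsection{Environment with a Beta law}

\begin{exam}
Let $\nu_\theta$ be the Beta law with parameter $\theta=(\alpha,\beta)$, and let $\Theta$ be a compact convex subset of $\{\alpha>\beta>0\}$.
\end{exam}

\begin{prop}
The assumptions hold in this example, and $\dot\kappa$ never vanishes. The corrected estimator maximises $\ell_t(\alpha,\beta)+(\alpha-\beta)\log t$. With $\Psi$ the digamma function and $\ts=(\alpha,\beta)$,
\[
J=\frac{2}{\Psi(\alpha)-\Psi(\beta)}
\begin{pmatrix}\Psi'(\alpha)-\Psi'(\alpha+\beta)&-\Psi'(\alpha+\beta)\\-\Psi'(\alpha+\beta)&\Psi'(\beta)-\Psi'(\alpha+\beta)\end{pmatrix}.
\]
\end{prop}

\begin{proof}
Take $O$ relatively compact in $\{\alpha>\beta>0\}$. For $-\beta<u<\alpha$ we have $\nu_\theta(\rho^u)=\mathrm B(\alpha-u,\beta+u)/\mathrm B(\alpha,\beta)$. This gives Assumption~\ref{as:traps} with $\kappa(\theta)=\alpha-\beta$. Next,
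\[
\partial_\alpha\psi_\theta(i,j)=\Psi(\alpha+i)-\Psi(\alpha+\beta+i+j)+O(1)=\log\frac{i+1}{i+j+2}+O(1),
\]
the derivative in $\beta$ is similar, and the higher derivatives are bounded. The remaining conditions are immediate. Finally, $\tilde\nu_\theta$ is the image of $\nu_\theta$ under $a\mapsto1-a$. Hence $\tilde I=I$ and $\tilde\lambda=\lambda=\Psi(\alpha)-\Psi(\beta)$.
\end{proof}

\section{The likelihood at a fixed time}\label{sec:lik}

Set
\[
\Lambda_t(\theta)=\ell_t(\theta)-\ell_t(\ts),\qquad
\Gamma_t(\theta)=\Lambda_t(\theta)+(\kappa(\theta)-\kappa)\log t .
\]
An event depending on $t$ is \emph{negligible} if its $\Ps$-probability is $O(t^{-\kappa-c})$ for some $c>0$. The positive constants $c,C$ may change from line to line and never depend on $t$.

\subsection{Stacks and first estimates}

We use the standard construction of the walk from stacks. Each site $x$ carries an infinite sequence of arrows. Given $\omega$, the arrows are independent and point to the right with probability $\omega_x$. On its $k$th departure from $x$, the walk follows the $k$th arrow. Under the annealed law, the stacks are i.i.d. We also build $Z$ from stacks: $Z_{l+1}$ is the number of left arrows before the $(Z_l+1)$th right arrow in stack $l+1$.

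Let $r_x(k)$ and $l_x(k)$ count the right and left arrows among the first $k$ at $x$. Define
\[
G_x=1+\sup_{k\ge0}\Big|\log\frac{l_x(k)+1}{r_x(k)+1}\Big|,\qquad
g_x(k)=(\psi_\theta-\psi_\ts)\big(r_x(k),l_x(k)\big).
\]
By Assumption~\ref{as:smooth}, $g_x(k)$ and its first three derivatives in $\theta\in\Theta$ are bounded by $CG_x$. Also, $e^{g_x(k)}$ is the conditional expectation under $\Ps$ of $(f_\theta/f_\ts)(\omega_x)$ given the first $k$ arrows. Since the whole stack determines $\omega_x$,
\begin{equation}\label{eq:mart}
g_x(k)\xrightarrow[k\to\infty]{}g_x(\infty):=\log\frac{f_\theta}{f_\ts}(\omega_x)\quad\text{almost surely.}
\end{equation}
Let $\zeta$ be the number of left arrows before the first right arrow in a stack. Define $\zeta'$ in the same way, with left and right exchanged.

\begin{lemm}\label{le:basic}
\leavevmode
\begin{itemize}
\item[i)] $G_x$ has an exponential moment when $\omega_x$ has law $\nu$ or $\tilde\nu$. There are a constant $C_0$ and events $\Omega_t$ with negligible complement on which the derivatives of orders $1$ to $3$ of $\Lambda_t$ and $\Gamma_t$ are bounded on $\Theta$ by $C_0(N_t+\log t)$.
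\item[ii)] For $\theta\in\Theta$ and $\delta>0$,
\[
\Ps\Big(\max_{k\le n}\Big|\sum_{l<k}(\phi_\theta-\phi_\ts)(Z_l,Z_{l+1})+kK(\theta)\Big|>\delta n\Big)\le Ce^{-cn}.
\]
\item[iii)] $\Ps(T_{-k}<\infty)\le Ce^{-ck}$ for $k\ge1$.
\item[iv)] The law of $\zeta$ determines $\theta$ and has a positive definite Fisher information at $\ts$. The same holds for $\zeta'$. The matrices $\Sigma$ and $\tilde I$ are positive definite, and $K>0$ on $\Theta\setminus\{\ts\}$.
\item[v)] The functions $\kappa(\cdot)$, $m$ and $K$ are $C^3$, with $\dot m(\ts)=-\dot\kappa(\ts)$, $\dot K(\ts)=0$ and $\ddot K(\ts)=\Sigma$. Both $D(\ts+h|\ts)$ and $D(\ts|\ts+h)$ equal $\frac12h\tr Jh+o(|h|^2)$.
\end{itemize}
\end{lemm}

\begin{proof}
i) Given $\omega$, the numbers of left arrows between successive right arrows at $x$ are i.i.d.\ with mean $\rho_x$, and $l_x(k)$ is at most the sum of the first $r_x(k)+1$ of them. The maximal inequality for their averages gives
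\[
P_\omega\Big(\sup_k\frac{l_x(k)+1}{r_x(k)+1}>1+y\Big)\le\min\Big(1,\frac{\rho_x}y\Big)\le\Big(\frac{\rho_x}{y}\Big)^u,\qquad 0<u\le1.
\]
The inverse ratio satisfies the same bound with $1/\rho_x$. Taking $u$ small gives the exponential moment. There are $n$ intervals of $n$ sites containing $0$. So for $C$ large, outside an event of probability $O(t^{-\kappa-1})$, the sum of the $G_x$ over every such interval is at most $C(n+\log t)$, for all $n$.

ii) The $l$th summand is bounded by $CG_{l+1}$. For small $\eta>0$,
\[
\Ps\Big(\sum_{l\le\sigma}G_l>y\Big)\le\Ps(\sigma>\eta y)+\Ps\Big(\sum_{l\le\eta y}G_l>y\Big)\le Ce^{-cy}.
\]
Cut $Z$ into i.i.d.\ cycles at its zeros. The sum of $\phi_\theta-\phi_\ts+K(\theta)$ over a cycle is centred, and the sum of the absolute values has an exponential moment. At most $n$ cycles are involved. Apply Cram\'er's bound to the complete cycles and a union bound to the incomplete one.

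iii) We have $P_\omega(T_{-k}<\infty)\le\min(1,\sum_{x\ge0}e^{V(x)-V(-k)})$. For $u=\min(1,\kappa/2)$, the mean of this is at most $\sum_{x\ge0}\nu(\rho^u)^{x+k}$, and $\nu(\rho^u)<1$.

iv) and v) The bounds $f_{\theta+h}\le f_\theta e^{C|h|(1+|\log\rho|)}$ and $|g_x(k)|\le C|\theta-\ts|G_x$, together with Assumption~\ref{as:traps} and i), justify differentiation under the integrals. The implicit function theorem shows that $\kappa(\cdot)$ is $C^3$. The rest of v) follows from the usual expansion of relative entropy and from~\eqref{eq:m}.

A finite signed measure on $(0,1)$ that annihilates all the functions $a(1-a)^k$, $k\ge0$, is zero. Applying this to $\nu_\theta-\nu_{\theta'}$ and to $(h\tr\partial_\theta\log f_\ts)\nu$ proves the claims on $\zeta$, and $\zeta'$ is symmetric. Since $\zeta$ has the law of a step of $Z$ from $0$, the claims on $K$ and $\Sigma$ follow. If $h\tr\tilde Ih=0$, then $h\tr\partial_\theta\log f_\ts+h\tr\dot\kappa(\ts)\log\rho=0$ almost everywhere. Integrating against $\nu$ gives $h\tr\dot\kappa(\ts)=0$. Hence $h\tr Ih=0$ and $h=0$.
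\end{proof}

\subsection{The probability of an early trap}

The next estimate is of the type obtained by Buraczewski and Dyszewski~\cite{BD}. We need it for $n$ of order $\log t$ and for every $\kappa>0$, so we give a proof. It follows the regeneration argument of~\cite{KKS}.

\begin{prop}\label{pr:slow}
There is $C_\star\in(0,\infty)$ such that $t^\kappa\,\Ps(T_n>t)/n\to C_\star$ whenever $t\to\infty$, $n\to\infty$ and $n=O(\log t)$.
\end{prop}

\begin{proof}
Let $S_l=\sum_{k\ge l}e^{V(k)-V(l)}$. By Kesten's theorem~\cite{Kesten}, under Assumption~\ref{as:traps}, $x^\kappa\Ps(S_0>x)$ has a limit in $(0,\infty)$.

\emph{Step 1: no immigration.} Let $Y^{(z)}$ be the total population, ancestors included, issued from $z$ individuals of generation $0$. Take $z=1$ and fix $\omega$. The offspring laws being geometric, generation $k$ is nonempty with probability $(\sum_{l=0}^ke^{-V(l)})^{-1}$. In that case its size is geometric with mean $\sum_{l=0}^ke^{V(k)-V(l)}$. Fix $p>\max(2,\kappa)$. The $L^p(P_\omega)$ norm of the size of generation $k$ is then at most $C\sum_{l=0}^ke^{V(l)/p}e^{V(k)-V(l)}$. Summing over $k$, the norm of $Y^{(1)}$ is at most $CU$, where $U=\sum_{l\ge0}e^{V(l)/p}S_l$. Since $V(l)$ and $S_l$ are independent,
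\[
\Ps(U>x)\le\sum_{l\ge0}\Ps\Big(e^{V(l)/p}S_l>\frac{x}{2(l+1)^2}\Big)\le Cx^{-\kappa}\sum_{l\ge0}(l+1)^{2\kappa}\nu(\rho^{\kappa/p})^l\le Cx^{-\kappa}.
\]
Given $\omega$, $Y^{(z)}$ is a sum of $z$ i.i.d.\ variables with mean $S_0$. The Marcinkiewicz--Zygmund inequality yields
\begin{equation}\label{eq:Yz}
\Ps\big(|Y^{(z)}-zS_0|>x\big)\le\Es\min\big\{1,(C\sqrt z\,U/x)^p\big\}\le Cz^{\kappa/2}x^{-\kappa}.
\end{equation}
In particular $\Ps(Y_l>x)\le Cx^{-\kappa}$.

\emph{Step 2: one cycle.} Let $W=\sum_{l<\sigma}Y_l$ and $W_k=\sum_{l<\sigma\wedge k}Y_l$. For a random variable $\xi$, write $[\xi]=\limsup_{x\to\infty}x^\kappa\Ps(|\xi|>x)$. As $Y_l$ is independent of $\{\sigma>l\}$, a union bound with thresholds $x/l^2$ and (B2) give
\begin{equation}\label{eq:Wk}
[W-W_k]\le C\sum_{l\ge k}l^{2\kappa}\,\Ps(\sigma>l)\xrightarrow[k\to\infty]{}0 .
\end{equation}
Given $\omega$, $Z_l$ is geometric with mean $\rho_l+\rho_l\rho_{l-1}+\dots+\rho_l\cdots\rho_1$. So $\Es Z_l^{\kappa+u_0}<\infty$ for each $l$, and $\sup_l\Es Z_l^{3\kappa/4}<\infty$. Now $W_k$ is the sum of $\sum_{l<\sigma\wedge k}Z_l$ and, if $\sigma>k$, of the total population issued from the $Z_k$ individuals of generation $k$. By~\eqref{eq:Yz},
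\[
\big[W_k-\one_{\{\sigma>k\}}Z_kS_k\big]\le C\,\Es\big(Z_k^{\kappa/2};\sigma>k\big)\xrightarrow[k\to\infty]{}0 .
\]
For each $k$, $x^\kappa\Ps(\one_{\{\sigma>k\}}Z_kS_k>x)$ has a finite limit, by independence and dominated convergence. It follows that $x^\kappa\Ps(W>x)$ has a finite limit $c_W$. Moreover $\Ps(W>x)\ge\Ps(Z_1=z)\Ps(Y^{(z)}>x)$, so~\eqref{eq:Yz} with $z$ large shows that $c_W>0$.

\emph{Step 3: many cycles.} At most $n$ cycles start before generation $n$, and their expected number is equivalent to $n/\Es\sigma$. Each cycle is independent of its starting time. Let $x=(t-n)/2$ and $\eta\in(0,1)$.

If $\sum_{l<n}Y_l>x$, then either one of these cycles has $W>(1-\eta)x$, or two of the first $n$ cycles have $W>\eta x/n$. The second case has probability $O(n^{2+2\kappa}t^{-2\kappa})$.

Conversely, $\sum_{l<n}Y_l>x$ as soon as a cycle starting before generation $n-k$ has $W_k>x$. By Bonferroni's inequality, this has probability at least $(1+o(1))\,n\,\Ps(W_k>x)/\Es\sigma-O(n^2t^{-2\kappa})$.

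Letting $\eta\to0$ and $k\to\infty$, and using (B1) and~\eqref{eq:Wk}, we obtain the result with $C_\star=2^\kappa c_W/\Es\sigma$.
\end{proof}

\subsection{A law of large numbers for a trapped walk}\label{sec:lln}

\begin{prop}\label{pr:lln}
Let $r_t=(M_t/\log t-w)_+$. For all $B,\eta>0$,
\[
\Ps\Big(M_t<B\log t,\ \ \sup_{\theta\in\Theta}\Big|\frac{\Lambda_t(\theta)}{\log t}-m(\theta)+r_tK(\theta)\Big|>\eta\Big)=o(t^{-\kappa}\log t).
\]
\end{prop}

We use two classical formulas for the network in which the edge $\{y,y+1\}$ has resistance $e^{V(y)}$. For a walk started at $x\in(a,b)$,
\begin{align}
P_\omega^x(T_a<T_b)&=\sum_{k=x}^{b-1}e^{V(k)}\Big/\sum_{k=a}^{b-1}e^{V(k)},\label{eq:ruin}\\
E_\omega^x(T_a\wedge T_b)&\le\sum_{a<y<b}\big(e^{-V(y-1)}+e^{-V(y)}\big)\min\Big\{\sum_{k=a}^{y-1}e^{V(k)},\ \sum_{k=y}^{b-1}e^{V(k)}\Big\}.\label{eq:exit}
\end{align}
In~\eqref{eq:exit}, the mean number of visits to $y$ is bounded by the conductance at $y$ times the resistance from $y$ to either endpoint.

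\begin{proof}[Proof of Proposition~\ref{pr:lln}]
Write $H=\log t$ and $n=\lceil BH\rceil$, so that $\{M_t<BH\}=\{T_n>t\}$.

\emph{Step 1: reductions.} By Lemma~\ref{le:basic}~iii), we can choose $a=-\lceil B'H\rceil$ such that $\{T_a<\infty\}$ is negligible. By Proposition~\ref{pr:slow}, $\Ps(t<T_n\le t+\sqrt t)=o(t^{-\kappa}H)$. We may therefore work on
\[
E=\{T_a\wedge T_n>t+\sqrt t\}.
\]
On $E\cap\Omega_t$, the functions $\Lambda_t/H$ are Lipschitz uniformly in $t$, and $r_t\le B$. So it suffices to fix $\theta$ and to show that
\[
E'=E\cap\{|\Lambda_t(\theta)/H-m(\theta)+r_tK(\theta)|>\eta\}
\]
is negligible.

\emph{Step 2: change of measure.} Let $\Delta=\max_{a\le i\le j\le n}(V(j)-V(i))$ and $\gamma\in(0,1)$. Since $\Es e^{\kappa(V(j)-V(i))}=1$, the event $\{\Delta>(1+\gamma)H\}$ is negligible. If $\Delta<(1-\gamma)H$, then by~\eqref{eq:exit} the mean exit time from $(a,n)$ is at most $CH^2t^{1-\gamma}$ from every starting point. The Markov property then gives $P_\omega(E)\le C\exp(-ct^\gamma/H^2)$. So on $E$, up to a negligible event, some pair $a\le i<j\le n$ satisfies $|V(j)-V(i)-H|\le\gamma H$.

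Let $\PP^{ij}$ be the annealed law when the sites of $(i,j]$ have law $\tilde\nu$ and the others have law $\nu$. Its density with respect to $\Ps$ is $e^{\kappa(V(j)-V(i))}$. We shall find $\delta,c>0$ such that, for large $t$ and all $i,j$,
\begin{equation}\label{eq:goal}
\PP^{ij}\big(E',\ |V(j)-V(i)-H|\le\delta H\big)\le t^{-c}.
\end{equation}
For $\gamma<\min(\delta,c/\kappa)$, the pairs $(i,j)$ then contribute at most $CH^2t^{-\kappa(1-\gamma)-c}$ to $\Ps(E')$, so that $E'$ is negligible.

Fix $\delta\in(0,1/8)$. We say that a property holds \emph{typically} if it holds on $E$ outside an event of $\PP^{ij}$-probability $O(t^{-c})$, uniformly in $i,j$, where $c>0$ may depend on $\delta$. The constants implied in $O(\delta H)$ do not depend on $\delta$, $i$ or $j$.

\emph{Step 3: the path under $\PP^{ij}$.} Let $\bar V(x)=\EE^{ij}(V(x)-V(i))$. This function vanishes at $i$, has slope $\tilde\lambda$ on $[i,j]$, and has slope $-\lambda$ elsewhere. By Cram\'er's bound, typically
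\begin{equation}\label{eq:shape}
|V(x)-V(i)-\bar V(x)|\le\delta H\qquad\text{for all }x\in[a,n].
\end{equation}
In proving~\eqref{eq:goal}, we may therefore assume that $|\bar V(j)-H|\le2\delta H$. Define
\[
\cT=\{x\le j:\bar V(x)\le(1-4\delta)H\},\qquad i'=i-\lceil(1+4\delta)H/\lambda\rceil,\qquad j'=j+\lceil4\delta H/\lambda\rceil .
\]
The set $\cT$ is an interval containing $i$. It has $H/\lambda+O(\delta H)$ sites with law $\nu$ and $H/\tilde\lambda+O(\delta H)$ sites with law $\tilde\nu$. Fix an integer $k_0\ge1$. We prove three claims by quenched estimates in an environment satisfying~\eqref{eq:shape}.

\smallskip
(a) \emph{Typically, the walk uses at least $k_0$ arrows at every site of $\cT$ by time $t$.}
Let $x\in\cT$ with $x\ge a$. Apply~\eqref{eq:exit} on $(a,x)$, using the second sum. Apply it on $(x,n)$, using the first sum for $y\le j$ and the second for $y>j$. In every case, the differences of $V$ that appear are at most $\bar V(x)+2\delta H$. So from any point of $(a,n)$, the mean time to reach $\{a,x,n\}$ is at most $CH^2t^{1-2\delta}$.

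If $a\in\cT$, the choice $x=a$ shows that $P_\omega(E)=O(t^{-\delta})$, and~\eqref{eq:goal} follows. So we may assume that $\cT\subset(a,n)$. Cut $[0,t]$ into $k_0+1$ disjoint windows of comparable lengths. By Markov's inequality, typically every $x\in\cT$ is visited in every window.

\smallskip
(b) \emph{Typically, the walk does not visit $i'$ between times $T_i$ and $t$.}
This is clear on $E$ if $i'\le a$. Otherwise, by~\eqref{eq:ruin}, an excursion from $i$ reaches $i'$ with probability at most $e^{V(i-1)-V(i')}\le Ct^{-1-2\delta}$. There are at most $t$ excursions.

\smallskip
(c) \emph{Typically, $M_t<j'$.}
From a site of $[j',n)$, the walk hits $j$ before $n$ with probability at most $CHt^{-2\delta}$, by~\eqref{eq:ruin}. Its mean exit time from $(j,n)$ is at most $CH^2t^{2\delta}$, by~\eqref{eq:exit}. So it reaches $n$ within $\sqrt t$ steps with probability $1-O(t^{-\delta})$. On $E$, this cannot happen from a time $s\le t$.

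\smallskip
By (a) and (c), typically $M_t=j+O(\delta H)$. Since $i'=j-wH+O(\delta H)$, we get
\begin{equation}\label{eq:rt}
(i')_+=r_tH+O(\delta H).
\end{equation}

\emph{Step 4: the likelihood.} We split the sum defining $\Lambda_t(\theta)$ into three parts.

\emph{Sites of $\cT$.} The variables $\sup_{k\ge k_0}|g_x(k)-g_x(\infty)|$ are independent and bounded by $CG_x$. By~\eqref{eq:mart}, we can choose $k_0$ so that their means under $\nu$ and $\tilde\nu$ are at most $\delta$. By (a) and Cram\'er's bound, the contribution of $\cT$ is typically
\[
\sum_{x\in\cT}g_x(\infty)+O(\delta H)=m(\theta)H+O(\delta H).
\]

\emph{Sites of $[0,i')$, when $i'>0$.} By (a) and (b), their counts at time $t$ are typically those at time $T_i$, which satisfy $R_x(T_i)=L_{x+1}(T_i)+1$. For $i>0$, the path up to $T_i$ has the same law under $\PP^{ij}$ as under $\Ps$. By (B1) and Lemma~\ref{le:basic}~ii), these sites typically contribute $-i'K(\theta)+O(\delta H)$.

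\emph{Other sites.} By (b), a negative site below $i'$ is typically not visited between $T_i$ and $t$. It can be visited before $T_i$ only if $i>0$, and then Lemma~\ref{le:basic}~iii) applies. So typically the remaining visited sites belong to
\[
[-\delta H,0)\ \cup\ [i',\min\cT)\ \cup\ (\max\cT,j').
\]
This deterministic set has $O(\delta H)$ elements. The sum of the $G_x$ over it is typically $O(\delta H)$.

Together with~\eqref{eq:rt}, this shows that typically $\Lambda_t(\theta)=(m(\theta)-r_tK(\theta))H+O(\delta H)$. For $\delta$ small enough, \eqref{eq:goal} follows.
\end{proof}

\subsection{Hellinger integrals of the path}\label{sec:hell}

Proposition~\ref{pr:lln} only describes events of probability about $t^{-\kappa}\log t$. For rarer events we use Hellinger integrals, in the spirit of~\cite{IH}.

Fix $\theta\in\Theta\setminus\{\ts\}$ and $s\in(0,1)$. For an event $A$ determined by the stacks, set $\langle A\rangle=\Ps(A)^{1-s}\PP^\theta(A)^s$. This \emph{weight} factorises over sites. By H\"older's inequality, it is superadditive:
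\begin{equation}\label{eq:super}
\sum_k\langle A_k\rangle\le\langle A\rangle\qquad\text{for disjoint subsets $A_k$ of $A$.}
\end{equation}
Define $\kappa_s=(1-s)\kappa+s\kappa(\theta)$ and
\[
F(u)=\int\rho^uf_\ts^{1-s}f_\theta^s\,d\mu,\qquad
\chi=\max\Big\{\sum_{k\ge0}\langle\zeta=k\rangle,\ \sum_{k\ge0}\langle\zeta'=k\rangle\Big\}.
\]

\begin{prop}\label{pr:hell}
Let $u_1,u_2\in[0,u_0]$ and $\delta>0$ satisfy $\max\{\chi,F(-u_1),F(\kappa_s+u_2)\}<e^{-\delta}$. Then
\[
\Es\exp\big(s\Gamma_t(\theta)+\delta N_t\big)\le Ct^{-\kappa-u_1-u_2}\qquad\text{for all }t\ge1 .
\]
\end{prop}

\begin{proof}
Put $u=\kappa_s+u_2$, and choose $q$ strictly between the maximum above and $e^{-\delta}$. Since $e^{s\Gamma_t}=e^{s\Lambda_t}t^{\kappa_s-\kappa}$, it suffices to prove that, for all $n\ge1$,
\begin{equation}\label{eq:hn}
\Es\big(e^{s\Lambda_t(\theta)};N_t=n\big)\le Cn^2q^n\,(n/t)^{u+u_1}.
\end{equation}
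The left-hand side is the total weight of the paths of length $t$ that visit $n$ sites.

\emph{Step 1: one stack.} For $z\ge1$, read a stack up to its $z$th left arrow. Let $\xi_z$ be the number of right arrows read, and let $\mathcal Q(z,y)$ be the total weight of the words for which $\xi_z=y$. Grouping the words by the position of their first left arrow, \eqref{eq:super} gives $\sum_y\mathcal Q(z,y)\le\chi$. Set $U_z=(z+1)/(\xi_z+1)$. We claim that
\begin{equation}\label{eq:bz}
\varphi(z):=\sum_y\mathcal Q(z,y)\Big(\frac{z+1}{y+1}\Big)^u=\Es\big(e^{sg_0(z+\xi_z)}U_z^u\big)\xrightarrow[z\to\infty]{}F(u).
\end{equation}
By~\eqref{eq:mart} and the law of large numbers, the integrand tends almost surely to $(f_\theta/f_\ts)^s(\omega_0)\rho_0^u$. We check uniform integrability.

If $\xi$ is binomial with parameters $z$ and $\omega_0$, then for every $p\ge0$,
\begin{equation}\label{eq:bin}
E_\omega\Big[\Big(\frac{z+1}{\xi+1}\Big)^p\Big]\le C_p\,\omega_0^{-p}=C_p(1+\rho_0)^p .
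\end{equation}
For integer $p$, this follows from $E_\omega\prod_{k=1}^p\frac{z+k}{\xi+k}\le\omega_0^{-p}$, and Jensen's inequality gives the other values. Now $\xi_z$ is at least the number of right arrows among the first $z$, so~\eqref{eq:bin} also bounds $E_\omega U_z^p$. By H\"older's inequality,
\begin{equation}\label{eq:hold}
\Es\big(e^{sg_0(z+\xi_z)}U_z^u;U_z>y\big)\le\Es\big(U_z^{\kappa+u_2};U_z>y\big)^{1-s}\ \EE^\theta\big(U_z^{\kappa(\theta)+u_2}\big)^s .
\end{equation}
The second expectation on the right is bounded in $z$. By~\eqref{eq:bin} with $p=\kappa+u_2$ and $p=\kappa+u_2+1$, the first is at most $C\nu\big((1+\rho)^{\kappa+u_2}\min\{1,(1+\rho)/y\}\big)$, which tends to $0$ as $y\to\infty$. On $\{U_z\le y\}$, the integrand is bounded in $L^{1/s}$. This proves~\eqref{eq:bz}, and shows that every $\varphi(z)$ is finite.

Let $\Phi(z)=(z+1+A)^{-u}$ with $A>0$, and let $p_z=(z+1)/(z+1+A)$. By convexity of $x\mapsto x^{-u}$,
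\[
\sum_y\mathcal Q(z,y)\frac{\Phi(y)}{\Phi(z)}=\sum_y\mathcal Q(z,y)\Big(p_z\frac{y+1}{z+1}+1-p_z\Big)^{-u}\le p_z\varphi(z)+(1-p_z)\chi .
\]
By~\eqref{eq:bz}, this is at most $q$ for all large $z$, whatever $A$. For the finitely many other $z$, it is at most $q$ if $A$ is large. With such an $A$,
\begin{equation}\label{eq:lyap}
\sum_y\mathcal Q(z,y)\Phi(y)\le q\,\Phi(z)\qquad\text{for all }z\ge1 .
\end{equation}
The same argument applies with left and right exchanged and with $u_1$ in place of $u$. The limit in~\eqref{eq:bz} is then $F(-u_1)$, and both powers of $U_z$ on the right of~\eqref{eq:hold} become $u_1$.

\emph{Step 2: exploring the stacks.} A path with $N_t=n$ has a range $[a,b]$ containing $0$. It visits some site $e\in[a,b]$ at least $k+1$ times, where $k+1=\lceil(t+1)/n\rceil$. There are at most $n^2$ triples $(a,e,b)$. Fix one, and explore the stacks as follows.

Read the first $k$ arrows at $e$, and let $z_e$ be the number of right arrows among them. Then proceed through $x=e+1,\dots,b$.
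\begin{itemize}
\item If $z_{x-1}\ge1$, read stack $x$ up to its $z_{x-1}$th left arrow, and let $z_x$ be the number of right arrows read.
\item If $z_{x-1}=0$, put $z_x=0$. Read stack $x$ up to its first left arrow if $x<0$, and up to its first right arrow if $0\le x<b$. Read nothing if $x=b$.
\end{itemize}
Explore $e-1,\dots,a$ symmetrically, starting from the $k-z_e$ left arrows read at $e$.

Suppose that the walk follows a path associated with $(a,e,b)$. Then it uses, by time $t$, every arrow that the exploration reads. Indeed, at its $(k+1)$th visit to $e$ it has used $k$ arrows at $e$. At that time, for each $x>e$, it has made at least as many steps from $x$ to $x-1$ as from $x-1$ to $x$. By induction on $x$, it has used the arrows read under the first rule. The arrows read under the second rule are used because the walk goes from $0$ to both $a$ and $b$. The left side is symmetric.

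The path therefore determines the outcome of the exploration. This outcome has $z_b=0$, since no right arrow is used at $b$, and likewise at $a$. By~\eqref{eq:super}, the total weight of the paths is at most the total weight of such outcomes.

\emph{Step 3: summation.} A site read under the second rule contributes a factor at most $\chi\le q$. So by~\eqref{eq:lyap}, given $z_e=z$, the outcomes to the right of $e$ with $z_b=0$ have total weight at most
\[
q^{b-e-1}\Phi(z)/\Phi(0)\le Cq^{b-e}(z+1)^{-u}.
\]
The outcomes to the left have total weight at most $Cq^{e-a}(k-z+1)^{-u_1}$. One of $z+1$ and $k-z+1$ is at least $(k+1)/2$. Hence the total weight for the triple $(a,e,b)$ is at most
\[
\frac{Cq^n}{(k+1)^{u+u_1}}\ \Es\Big[e^{sg_e(k)}\Big\{\Big(\frac{k+1}{r_e(k)+1}\Big)^u+\Big(\frac{k+1}{l_e(k)+1}\Big)^{u_1}\Big\}\Big].
\]
The expectation is bounded in $k$, by~\eqref{eq:bin} and H\"older's inequality as in~\eqref{eq:hold}. Since $k+1\ge t/n$, this proves~\eqref{eq:hn}.
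\end{proof}

The proposition always applies for some $u_1>0$, with $u_2=0$. Indeed, $\chi<1$ and $F(0)<1$ by Lemma~\ref{le:basic}~iv) and Assumption~\ref{as:id}, and $F$ is continuous on $[-u_0,0]$. Moreover $F(\kappa_s)$ is the Hellinger integral of $\tilde\nu$ and $\tilde\nu_\theta$, so it is less than $1$ unless these measures coincide. If they did, then $\nu_\theta=\rho^{\kappa-\kappa(\theta)}\nu$. The only roots of $\nu(\rho^u)=1$ are $0$ and $\kappa$, so this would force $\kappa(\theta)=\kappa$ and $\nu_\theta=\nu$. Consequently, for all $\theta\ne\ts$ and $s\in(0,1)$, there is $\delta>0$ such that
\begin{equation}\label{eq:global}
\Es\exp\big(s\Gamma_t(\theta)+\delta N_t\big)\le Ct^{-\kappa-\delta}.
\end{equation}

\section{Large deviations and efficiency}\label{sec:proofs}

\subsection{Errors of the maximum likelihood estimator}

We prove Theorem~\ref{th:mle}, starting with i). For $\theta\in\overline A$, \eqref{eq:global} with $s=1/2$ gives $\delta_\theta>0$ such that $\Es\exp(\Lambda_t(\theta)/2+\delta_\theta N_t)\le C$. Hence
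\[
\Ps\big(\Lambda_t(\theta)\ge-\delta_\theta N_t,\ N_t\ge B\log t\big)\le Ct^{-B\delta_\theta/2}.
\]
Cover $\overline A$ by finitely many balls with centres $\theta\in\overline A$ and radii $\delta_\theta/(2C_0)$. Suppose that $\Omega_t$ holds, that $N_t\ge\log t$, and that $\mle\in A$. Since $\Lambda_t(\mle)\ge0$, one of the centres satisfies $\Lambda_t(\theta)\ge-\delta_\theta N_t$. As $N_t\ge M_t$, the event $\{\mle\in A,\ M_t\ge B\log t\}$ is negligible for $B$ large.

On $\cM(r)$ we have $rK\le\max m$, so $\cM(r)$ shrinks to $\ts$ as $r\to\infty$. We may thus also assume that $B>w$ and that $\cM(r)\cap\overline A=\emptyset$ for $r\ge B-w$.

Consider the finite measures $\Pi_t=\frac{t^\kappa}{\log t}\Ps(\,\cdot\,;M_t<B\log t)$. By Proposition~\ref{pr:slow}, the image of $\Pi_t$ under $M_t/\log t$ converges weakly to $C_\star\,dy$ on $[0,B]$. So its image under $r_t$ converges to the restriction of $C_\star\mathfrak m$ to $[0,B-w]$. By Proposition~\ref{pr:lln}, its image under $\Lambda_t/\log t$ converges weakly, in the space $C(\Theta)$, to the image of that measure under $r\mapsto m-rK$.

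The set of functions in $C(\Theta)$ whose maximisers all lie in $A^\circ$ is open. The set of functions with a maximiser in $\overline A$ is closed. The portmanteau theorem gives i).

For ii), put $z=1/r$. For small $z$, the maximisers of $zm-K$ lie in a fixed ball around $\ts$ on which this function is strictly concave. So the maximiser is unique and solves $z\dot m=\dot K$. By the implicit function theorem and Lemma~\ref{le:basic}~v), it is a $C^2$ function of $z$, with derivative $-\Sigma^{-1}\dot\kappa(\ts)$ at $z=0$.

Suppose that $\dot\kappa(\ts)\ne0$. Then $|\vartheta(r)-\ts|$ is strictly decreasing on some interval $[r_0,\infty)$. The set $\bigcup_{r\le r_0}\cM(r)$ is compact. It does not contain $\ts$, because the gradient of $m-rK$ at $\ts$ is $-\dot\kappa(\ts)$. So for $A=\{\theta:|\theta-\ts|>\eps\}$ with $\eps$ small, the two sets of values of $r$ in i) are $[0,r_\eps)$ and $[0,r_\eps]$. Both have $\mathfrak m$-measure $w+r_\eps$. \qed

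\subsection{Lower bounds for arbitrary estimators}

We prove Theorem~\ref{th:opt} by Bahadur's change of measure~\cite{Bahadur60}, performed on the event that the walk is trapped. Let $\theta$ be an interior point of $\Theta$ and let $\eta>0$. Let $A_t^\theta$ be the event that $M_t<w_\theta\log t$ and that
\[
\ell_t(\theta')-\ell_t(\theta)\ge\big(\kappa(\theta)-\kappa(\theta')-D(\theta|\theta')-\eta\big)\log t\qquad\text{for all }\theta'\in\Theta .
\]
Apply Propositions~\ref{pr:slow} and~\ref{pr:lln} and formula~\eqref{eq:m} with $\theta$ as the true parameter. They give $\PP^\theta(A_t^\theta)\ge ct^{-\kappa(\theta)}\log t$ for large $t$. Let $E_t\subset A_t^\theta$ be determined by the observations and satisfy $\PP^\theta(E_t)\ge\frac12\PP^\theta(A_t^\theta)$. Then for large $t$,
\begin{equation}\label{eq:lower}
\PP^{\theta'}(E_t)=\EE^\theta\big(e^{\ell_t(\theta')-\ell_t(\theta)};E_t\big)\ge t^{-\kappa(\theta')-D(\theta|\theta')-\eta}.
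\end{equation}

For i), let $\|\theta-\ts\|>\eps$ and $E_t=A_t^\theta\cap\{\|\bar\theta_t-\ts\|>\eps\}$. The hypothesis gives $\PP^\theta(E_t)/\PP^\theta(A_t^\theta)\to1$. Apply~\eqref{eq:lower} with $\theta'=\ts$.

For ii), take $\theta=\ts$. The two events $\{\|\bar\theta_t-(\ts\pm h)\|>\eps\}$ cover $A_t^\ts$, so one of them carries half of its probability. Apply~\eqref{eq:lower} with the corresponding $\theta'=\ts\pm h$.

In both cases we let $\eta\to0$. The expansions of $D$ are those of Lemma~\ref{le:basic}~v). \qed

\subsection{Efficiency of the corrected estimator}

We prove Theorem~\ref{th:pen}~i) and ii). Let $\theta\neq\ts$, and take $\delta$ from~\eqref{eq:global} with $s=1/2$. Markov's inequality gives
\[
\Ps\big(\Gamma_t(\theta)\ge-\delta(N_t+\log t)\big)\le Ct^{-\kappa-\delta/2}.
\]
Now $\Gamma_t(\pen)\ge0$, and on $\Omega_t$ the function $\Gamma_t$ is Lipschitz with constant $C_0(N_t+\log t)$. By a finite covering, $\{|\pen-\ts|\ge\eps\}$ is negligible for every $\eps>0$. This proves i).

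Since i) holds at every interior point, Theorem~\ref{th:opt}~i) applies to $\pen$ and gives the upper bound in ii). We prove the lower bound in three steps. Fix $s\in(0,1)$, which will tend to $0$ at the end.

\emph{Step 1: values of $\Gamma_t$ near $\ts$.} Let $\theta=\ts+h$ with $h\neq0$ small. If $\xi$ is a log-likelihood ratio, then $\EE e^\xi=1$, and so
\[
\EE e^{s\xi}-1=\EE\big(e^{s\xi}-1-s(e^\xi-1)\big)=-\tfrac12s(1-s)\,\EE\xi^2+O\big(\EE|\xi|^3e^{|\xi|}\big).
\]
We apply this to the families $(\nu_\theta)$ and $(\tilde\nu_\theta)$, and to the laws of $\zeta$ and $\zeta'$. We get
\[
F(0)=1-\tfrac{s(1-s)}2h\tr Ih+O(|h|^3),\quad
F(\kappa_s)=1-\tfrac{s(1-s)}2h\tr\tilde Ih+O(|h|^3),\quad
\chi\le1-c|h|^2 .
\]
The derivative $F'(u)$ tends to $-\lambda$ as $(h,u)\to(0,0)$, and to $\tilde\lambda$ as $(h,u)\to(0,\kappa)$. Choose
\[
u_1=\frac{s(1-s)^2}{2\lambda}\,h\tr Ih,\qquad u_2=\frac{s(1-s)^2}{2\tilde\lambda}\,h\tr\tilde Ih .
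\]
Then $F(-u_1)=1-\frac12s^2(1-s)h\tr Ih+o(|h|^2)$, and $F(\kappa_s+u_2)$ has the same expansion with $\tilde I$. So there is $c_s>0$ such that, for all small $h$, Proposition~\ref{pr:hell} applies with $\delta=sc_s|h|^2$. Note that $u_1+u_2=\frac12s(1-s)^2h\tr Jh$. By Markov's inequality, for each fixed small $h\ne0$,
\begin{equation}\label{eq:point}
\Gamma_t(\ts+h)\le-\tfrac12(1-s)^3\,h\tr Jh\,\log t-c_s|h|^2N_t
\end{equation}
outside a negligible event.

\emph{Step 2: curvature.} Let $\varrho>0$ be small. Apply~\eqref{eq:point} to $h=\pm\varrho y$, where $y$ runs through a finite $\varrho$-net of the unit sphere. On $\Omega_t$, Taylor's formula gives
\[
y\tr\ddot\Gamma_t(\ts)y\le\frac{\Gamma_t(\ts+\varrho y)+\Gamma_t(\ts-\varrho y)}{\varrho^2}+C\varrho(N_t+\log t).
\]
Passing from the net to all unit vectors $y$, and from $\ts$ to all $\theta$ with $|\theta-\ts|\le\varrho$, costs another $C\varrho(N_t+\log t)$. Here $C$ and $c_s$ do not depend on $\varrho$. So we can fix $\varrho$, depending on $s$, such that this ball lies in the interior of $\Theta$ and, outside a negligible event,
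\begin{equation}\label{eq:curv}
-y\tr\ddot\Gamma_t(\theta)y\ge(1-s)^4\,y\tr Jy\,\log t+c_s|y|^2N_t\qquad\text{for all }y\in\R^d,\ |\theta-\ts|\le\varrho .
\end{equation}
Let $\Omega_t'$ be the part of $\Omega_t$ on which~\eqref{eq:curv} holds and $|\pen-\ts|<\varrho$. Its complement has probability $O(t^{-\kappa-c_0})$, where $c_0>0$ depends on $s$ but not on $\eps$.

\emph{Step 3: conclusion.} On $\Omega_t'$ we have $\dot\Gamma_t(\pen)=0$. Expand $\Gamma_t(\ts)=0$ around $\pen$ and use~\eqref{eq:curv}. On $\Omega_t'\cap\{\|\pen-\ts\|>\eps\}$, this gives
\[
\Gamma_t(\pen)\ge\tfrac12(1-s)^4\cJ\eps^2\log t+c\,\eps^2N_t .
\]
Take a sufficiently fine finite net of $\Theta\setminus\{\ts\}$, depending on $s$ and $\eps$ but not on $t$. By the Lipschitz bound, some point $\theta$ of the net satisfies $\Gamma_t(\theta)\ge\frac12(1-s)^5\cJ\eps^2\log t$. We bound the probability of this by~\eqref{eq:global}, with $1-s$ in place of $s$, and obtain
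\[
\liminf_{t\to\infty}b_t(\check\theta,\ts,\eps)\ge\min\big\{c_0,\ \tfrac12(1-s)^6\cJ\eps^2\big\}.
\]
Dividing by $\eps^2$, and letting $\eps\to0$ and then $s\to0$, proves ii). \qed

\subsection{Asymptotic normality}

It remains to prove Theorem~\ref{th:pen}~iii), which transfers the argument of~\cite{FLM} to a fixed time. Let $\kappa>1$, so that $M_t/t\to v$ and $T_t/t\to1/v$ almost surely.

By Lemma~\ref{le:basic}~iii), with probability tending to one, the walk never retreats by $\log^2t$ from any of the sites $0,\dots,t$ after reaching it. The counts at times $t$ and $T_t$ then agree at all sites below $M_t-\log^2t$. By Assumption~\ref{as:smooth}, a single site contributes $O(\log t)$ to the derivatives. So for $k=1,2$,
\[
\partial_\theta^k\ell_t(\ts)=\sum_{x=0}^{M_t-1}\partial_\theta^k\phi_\ts\big(L_{x+1}(T_t),L_x(T_t)\big)+O_{\Ps}(\log^3t).
\]
By (B1), this is an additive functional of $Z$ over the generations from $t-M_t$ to $t-1$. Its sums over cycles have exponential moments, as in the proof of Lemma~\ref{le:basic}~ii). The law of large numbers and Donsker's theorem for regenerative sums therefore apply. The terms $\dot\phi_\ts(Z_l,Z_{l+1})$ are martingale differences, so their asymptotic covariance is $\Sigma$. Hence $\dot\ell_t(\ts)/\sqrt t$ converges in distribution to $\mathcal N(0,v\Sigma)$, and $\ddot\ell_t(\ts)/t\to-v\Sigma$ in probability.

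Both estimators are consistent, by Theorems~\ref{th:mle}~i) and~\ref{th:pen}~i). With probability tending to one, both therefore satisfy $\dot\ell_t(\theta)=O(\log t)$. The third derivatives of $\ell_t$ are $O(t)$ on $\Omega_t$. By Taylor's formula, $\sqrt t(\mle-\ts)$ and $\sqrt t(\pen-\ts)$ are both equal to
\[
(v\Sigma)^{-1}\,\dot\ell_t(\ts)/\sqrt t+o_{\Ps}(1),
\]
which completes the proof. \qed

\end{document}
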